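# A SHORT PROOF OF THE CORRECTED CONVERGENCE THEOREM FOR PERSONALIZED LOCAL SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits Theorem 1 of *Personalization Mitigates the Perils of Local SGD for Heterogeneous Distributed Learning* [P]. That theorem is false as printed: one noiseless step on scalar quadratics violates all three of its bounds. We give a short proof of a corrected theorem. For personalization parameter $\alpha\ge1$ and outer step-size $\beta\le1$, the only change is a factor $1+\beta/\alpha$ on the initial error, and no smaller factor works. The exponent, the noise term and the range of inner step-sizes are all retained. The proof applies the Cauchy–Schwarz inequality once, in a weighted norm. We also treat $\alpha<1$ and $\beta>1$, where examples show that further corrections are needed.

## 1 INTRODUCTION

Suppose that $M$ machines have objectives $F_1,\dots,F_M$ on $\mathbb R^d$. Under additive personalization, machine $m$ uses the sum of a shared model $w$ and a private model $\theta_m$, and the machines solve

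$$\min_{w,\theta_1,\dots,\theta_M}\ \frac1M\sum_{m\in[M]}F_m(w+\theta_m). \tag{1}$$

Models of this kind appear in Agarwal et al. (2020), Hanzely et al. (2021) and Bietti et al. (2022). The main theorem of [P] concerns Local SGD on Problem (1) with strongly convex objectives. It asserts linear convergence up to a noise floor, however different the objectives are.

Its proof linearizes the gradients, unrolls products of random matrices, and estimates the spectrum of a block matrix. Two of its steps are invalid, and the statement itself needs repair. We therefore cannot prove it verbatim. Our results are the following.

- **A short proof.** For $\beta\le1$ we prove corrected forms of all three bounds (Theorem 1). The argument, in Appendix A.1, uses no matrix products or outside lemmas.
- **Large outer steps.** The same potential handles every $\beta>1$ when the inner step-size is small enough (Theorem 2).
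- **The need for the corrections.** We refute the printed statement (Proposition 1). We also show that our factor on the initial error is optimal, and that small $\alpha$ and large $\beta$ cause separate failures (Proposition 2).

**Notation.** The Euclidean norm is $|\cdot|$. For a random tuple $x=(x_1,\dots,x_M)$ we put $\|x\|^2=\frac1M\sum_m\mathbb E|x_m|^2$. The orthogonal projection $P$ replaces every entry of a tuple by the average entry. Labels such as (P14) refer to equations of [P].

## 2 SETTING AND PRELIMINARIES

**Function class.** We use the hypotheses of [P].

**Assumption 1.** *Each $F_m$ is twice differentiable, and $\mu I\preceq\nabla^2F_m\preceq LI$ with $\mu>0$. We write $\kappa=L/\mu$.*

**Assumption 2.** *The minimizer $v_m^\star$ of each $F_m$ satisfies $|v_m^\star|\le B$.*

**Oracle and communication model.** Conditionally on the past, the stochastic gradients are unbiased, have variance at most $\sigma^2$, and are independent across machines. There are $R$ rounds, each with $K$ local steps followed by one communication.

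## 3 PERSONALIZED LOCAL SGD AND ITS ANALYSIS

> **Algorithm 1** ([P]). The parameters are $\eta>0$, $\alpha>0$ and $\beta\ge0$. Start from $w=\theta_1=\dots=\theta_M=0$ and repeat $R$ times:
>
> 1. Every machine sets $w_m\leftarrow w$.
> 2. Every machine takes $K$ steps. In each, it draws a stochastic gradient $g$ of $F_m$ at $w_m+\theta_m$, then sets $w_m\leftarrow w_m-\eta g$ and $\theta_m\leftarrow\theta_m-\alpha\eta g$.
> 3. The server sets $w\leftarrow w+\frac\beta M\sum_m(w_m-w)$.
>
> Output $\hat v_m=w+\theta_m$.

Define

$$\mathcal E=\frac1M\sum_{m\in[M]}\mathbb E|\hat v_m-v_m^\star|^2,\qquad \Gamma=\exp\Big(-\frac{2\alpha R}{1+\alpha}\big(1-e^{-\eta(1+\alpha)\mu K}\big)\Big).$$

Theorem 1 of [P] claims that, whenever $\eta<\frac1{(1+\alpha)L}$,

$$\mathcal E\le\Gamma B^2+\frac{4\eta\sigma^2\alpha}{\mu}\Big(1+\frac{\beta^2}{M\alpha^2}\Big). \tag{P14}$$

Its other two bounds, (P15) and (P16), are (3) and (4) below without the factor $1+\beta$. They are claimed for all $\beta\le\sqrt M$.

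Our ingredients have clear precedents. The potential comes from the weighted norm of Bietti et al. (2022), who treat $K=1$; [P] also uses that norm in its general convex analysis. Labbi et al. (2026) study the same update for linear problems with $K=\beta=1$, using a potential that weights the average error and the disagreement differently. Malinovsky et al. (2020) view local steps as a contraction followed by averaging. Khaled et al. (2025) show, for identical objectives, that the inner step-size need only shrink with $K$ when the outer step-size exceeds one. Our two theorems follow that division.

What we add is a one-round estimate that covers every $K$ and keeps the constants of [P], together with the counterexamples. We know of no earlier corrected proof of this theorem.

### 3.1 THE STRONGLY CONVEX SETTING

**Theorem 1.** *Under Assumptions 1 and 2, let $\alpha>0$, $0\le\beta\le1$ and $\eta<\frac1{(1+\alpha)L}$. Then*

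$$\mathcal E\le\Big(1+\frac\beta\alpha\Big)\Gamma B^2+\frac{2\eta\sigma^2}{\mu}\cdot\frac{\alpha+\beta}{\min\{1,\alpha^2\}}. \tag{2}$$

*In particular, for $\alpha=1$,*

$$\mathcal E\le(1+\beta)\,e^{-R(1-e^{-2\eta\mu K})}B^2+\frac{8\eta\sigma^2}{\mu}. \tag{3}$$

*If in addition $\frac{K}{2(1-e^{-1/(4MR)})}\le\kappa<4MKR$ and $\eta=\frac1{8\mu MKR}$, then*

$$\mathcal E\le(1+\beta)\,e^{-\frac{KR}{2\kappa}}B^2+\frac{\sigma^2}{\mu^2MKR}. \tag{4}$$

For $\alpha\ge1$, the noise term in (2) is at most $4\eta\sigma^2\alpha/\mu$. Thus (P14) holds after replacing $B^2$ by $(1+\beta/\alpha)B^2$, which costs at most a factor of two.

Bound (4) does not demonstrate a gain from collaboration. It also holds at $\beta=0$, where nothing is shared, and its hypotheses force $KR/(2\kappa)\le1/(4M)$.

**Theorem 2.** *Under Assumptions 1 and 2, let $\alpha>0$, $\beta>1$ and $(\alpha+\beta)\eta KL\le\frac13$. Then*

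$$\mathcal E\le\Big(1+\frac\beta\alpha\Big)\Big[\Gamma B^2+\frac{\eta\sigma^2}{\mu}\Big(1+\alpha+\frac{3\beta}M\Big)\Big]. \tag{5}$$

For $\alpha\ge1$, the bracket is at most the right side of (P14), because $2\beta\le\alpha+\beta^2/\alpha$.

### 3.2 THE NECESSITY OF THE CORRECTIONS

**Proposition 1.** *Bounds (P14), (P15) and (P16) all fail on a noiseless scalar quadratic problem with $\alpha=\beta=K=R=1$.*

**Proposition 2.** *Each of the following occurs under Assumptions 1 and 2 with $\eta<\frac1{(1+\alpha)L}$.*

*(a) For every $\alpha>0$, $\beta\ge0$ and $C<1+\beta/\alpha$, there is an instance with $\sigma=0$, $(\alpha+\beta)\eta KL\le\frac13$ and $\mathcal E>CB^2$.*

*(b) There is a sequence of instances with $\beta=0$, $\alpha\to0$ and $\eta\sigma^2/\mu\le2$ for which $\mathcal E-\Gamma B^2=\Omega(1/\alpha)$.*

*(c) Whenever $\beta\ge4+3\alpha$ and $(\alpha+\beta)\eta KL\ge3$, there is an instance with $\sigma=0$ and $\mathcal E\ge1.1^{2R}B^2$.*

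Since $\Gamma\le1$, part (a) shows that the coefficient of $\Gamma B^2$ is optimal in both theorems. Part (b) shows that, at $\beta=0$, the growth of the noise term in (2) as $\alpha\to0$ has the right order. Part (c) shows that for large $\beta$ the step-size condition of Theorem 2 is necessary up to a factor of nine.

The examples correspond to two errors in the original proof. Equation (P64) identifies an operator norm with the largest eigenvalue, but the matrix need not be symmetric and can have eigenvalues below $-1$. Equation (P53) discards a cross term as though the noise accumulated over a round were centered. For non-quadratic objectives SGD has an iterate bias (Dieuleveut et al., 2020; Glasgow et al., 2022), which part (b) exploits.

### 3.3 THE ROLE OF OVER-PARAMETERIZATION

Problem (1) has an affine space of solutions. For $\beta>0$, measure the squared distance to this space using $\frac\alpha\beta|w|^2+\frac1M\sum_m|\theta_m|^2$. In terms of the errors $x_m=w+\theta_m-v_m^\star$, its expectation is

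$$W(x)=\|(I-P)x\|^2+\frac{\alpha}{\alpha+\beta}\|Px\|^2 .$$

We use the same formula at $\beta=0$. Clearly

$$W(x)\le\|x\|^2\le\Big(1+\frac\beta\alpha\Big)W(x). \tag{6}$$

A round contracts $W$, up to noise, although it can increase $\|x\|^2$. The factor missing from [P] is the cost of converting between the two.

## 4 CONCLUSION AND DISCUSSION

For $\alpha\ge1$ and $\beta\le1$, the theorem of [P] needs one optimal correction and then has an elementary proof. Two questions remain for $\beta>1$. We have not determined the exact range of stable step-sizes between Theorem 2 and Proposition 2(c). We also have not shown that the noise term in (5) needs the factor $1+\beta/\alpha$.

## REFERENCES

- [P] *Personalization Mitigates the Perils of Local SGD for Heterogeneous Distributed Learning.* Manuscript.
- A. Agarwal, J. Langford, C.-Y. Wei. Federated residual learning. arXiv:2003.12880, 2020.
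- J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.* 28, 1978.
- A. Bietti, C.-Y. Wei, M. Dudík, J. Langford, Z. S. Wu. Personalization improves privacy–accuracy tradeoffs in federated learning. *ICML*, 2022.
- A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48, 2020.
- M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.
- F. Hanzely, B. Zhao, M. Kolar. Personalized federated learning: a unified framework and universal optimization techniques. arXiv:2102.09743, 2021.
- A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, M. Zaheer. Understanding outer optimizers in Local SGD: learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.
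- E. Kopecká, V. Müller. A product of three projections. *Studia Math.* 223, 2014.
- S. Labbi, P. Mangold, E. Moulines. Best of both worlds in federated LSA: speedup when possible, personalization always. arXiv:2610.11555, 2026.
- G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, P. Richtárik. From Local SGD to local fixed-point methods for federated learning. *ICML*, 2020.

## A MISSING DETAILS FROM SECTION 3

Throughout, put

$$h=\eta(1+\alpha),\quad a=\frac{\alpha}{1+\alpha},\quad c=\frac{\alpha+\beta}{1+\alpha},\quad \ell=1-h\mu,\quad q=\ell^K,\quad \rho=a(1-q).$$

Then $c/a=1+\beta/\alpha$ and $e^{-2\rho R}\le\Gamma$.

### A.1 PROOF OF THEOREM 1

**One round.** Let $x$ and $x^+$ be the tuples of errors before and after a round. Let $y_k$ be the tuple of errors $w_m+\theta_m-v_m^\star$ after $k$ local steps. Then

$$y_0=x,\qquad y_{k+1}=y_k-hG(y_k)-h\xi_k,$$

where $G(y)_m=\nabla F_m(v_m^\star+y_m)$ and $\xi_k$ is the gradient noise. A fraction $a$ of each machine's displacement stays in $\theta_m$. The rest is averaged and multiplied by $\beta$. Since $a+\beta(1-a)=c$,

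$$x^+=x+S(y_K-x),\qquad S=a(I-P)+cP. \tag{7}$$

The hypothesis $\beta\le1$ says that $c\le1$.

**Local steps.** By Assumption 1 and $hL<1$, the map $y\mapsto y-hG(y)$ is $\ell$-Lipschitz and fixes $0$. Each $\xi_k$ is conditionally centered, so $\|y_{k+1}\|^2\le\ell^2\|y_k\|^2+h^2\sigma^2$. Remove the last noise term by setting $y=y_K+h\xi_{K-1}$. Then

$$\|y\|^2\le q^2\|x\|^2+h^2\sigma^2\Sigma,\qquad \Sigma:=\sum_{k=1}^{K-1}\ell^{2k}. \tag{8}$$

The removed noise is centered given $(x,y)$, and $W(S\xi_{K-1})\le ac\,\sigma^2\le a\sigma^2$. Hence

$$W(x^+)\le W\big(x+S(y-x)\big)+ah^2\sigma^2. \tag{9}$$

**Communication.** Fix $s\in[q,1]$ and put $p=1-a+as$. For $\lambda\in[a,1]$, Cauchy–Schwarz gives

$$\|(1-\lambda)u+\lambda v\|^2\le(1-\lambda+\lambda s)\Big((1-\lambda)\|u\|^2+\frac\lambda s\|v\|^2\Big),$$

and the first factor is at most $p$. Apply this to the $(I-P)$-parts of $x,y$ with $\lambda=a$, and to their $P$-parts with $\lambda=c$. Multiplying each by $a/\lambda$ and adding,

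$$W\big(x+S(y-x)\big)\le p\Big(W(x)-a\|x\|^2+\frac as\|y\|^2\Big).$$

Now use (8), (9), $q^2\le s$ and $\|x\|^2\ge W(x)$:

$$W(x^+)\le p\Big(1-a+\frac{aq^2}{s}\Big)W(x)+h^2\sigma^2\Big(a+\frac{ap}{s}\Sigma\Big). \tag{10}$$

**Constants.** The choice $s=1$ already gives linear convergence. To retain the exponent of [P], take $s=\frac{a+q}{1+a}$, so that $p=\frac{1+aq}{1+a}$. Since $\rho\le a$, the coefficient of $W(x)$ in (10) is

$$(1-\rho)^2+\rho^2\cdot\frac{1-a}{1+a}\cdot\frac{a}{a+q}\ \le\ (1-\rho)^2+\rho^2\,\frac{1-\rho}{1+\rho}\ =\ \frac{1-\rho}{1+\rho}\ \le\ e^{-2\rho}.$$

Put $\bar a=\max\{a,\frac12\}$. We have $ap\le s$ and $2\ell^{2k}\le\ell^{2k-1}+\ell^{2k}$, so the last term of (10) is at most

$$h^2\sigma^2\bar a\,(1+2\Sigma)\le h^2\sigma^2\bar a\sum_{j=0}^{2K-1}\ell^j=\bar a\,(1-q^2)\frac{h\sigma^2}{\mu}.$$

Initially $W\le B^2$. Summing the geometric series with ratio $\frac{1-\rho}{1+\rho}$ and applying (6) gives

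$$\mathcal E\le\frac ca\Big[\Gamma B^2+\frac{\bar a(1+q)(1+\rho)}{2a}\cdot\frac{h\sigma^2}{\mu}\Big]\le\frac ca\,\Gamma B^2+\frac{2ch\sigma^2}{\mu}\Big(\frac{\bar a}{a}\Big)^2,$$

where we used $(1+q)(1+\rho)\le(1+q)+2a(1-q)\le4\bar a$. This proves (2), because $ch=\eta(\alpha+\beta)$ and $\bar a/a\le1/\min\{1,\alpha\}$.

Setting $\alpha=1$ gives (3). For (4), the upper bound on $\kappa$ says that $\eta<\frac1{2L}$, and the lower bound says that $1-e^{-2\eta\mu K}\ge\frac K{2\kappa}$. Substitute these into (3). $\square$

### A.2 PROOF OF THEOREM 2

Identity (7) still holds, now with $c>1$. We have $c(1-q)\le chKL\le\frac13$, and so $q\ge\frac23$. Put $\pi_\lambda=1-\lambda(1-q)$, so that $\frac23\le\pi_c\le\pi_a=1-\rho$. Expanding the squares verifies the exact form of the Cauchy–Schwarz step at $s=q$:

$$\frac{\|(1-\lambda)u+\lambda v\|^2}{\lambda\pi_\lambda}=\Big(\frac1\lambda-1\Big)\|u\|^2+\frac{\|v\|^2}{q}+\frac{\lambda-1}{q\pi_\lambda}\|v-qu\|^2 .$$

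Apply it to the two parts of $x,y_K$, dropping the last term when $\lambda=a$. With $\omega=(c-1)/\pi_c\le\frac32(c-1)$, this gives

$$W(x^+)\le(1-\rho)\Big[W(x)-a\|x\|^2+\frac aq\Big(\|y_K\|^2+\omega\|P(y_K-qx)\|^2\Big)\Big]. \tag{11}$$

The local steps absorb the new term. Let $e_k=G(y_k)-\mu y_k$. Its $m$-th entry is $(A-\mu I)(y_k)_m$ for an averaged Hessian $A$ with $\mu I\preceq A\preceq LI$. Hence $\|e_k\|^2\le(L-\mu)\langle e_k,y_k\rangle\le\ell L\langle e_k,y_k\rangle$. From $y_{k+1}=\ell y_k-he_k-h\xi_k$ and $hL\le1$ we get

$$\|y_{k+1}\|^2\le\ell^2\|y_k\|^2-\frac hL\|e_k\|^2+h^2\sigma^2 .$$

Put $D=\sum_{k<K}\ell^{2(K-1-k)}\|e_k\|^2$ and $N=h^2\sigma^2\sum_{k<K}\ell^{2k}\le(1-q)h\sigma^2/\mu$. Then

$$\|y_K\|^2\le q^2\|x\|^2-\frac hLD+N,\qquad \|P(y_K-qx)\|^2\le2h^2KD+\frac{2N}M .$$

The second bound follows from $y_K-qx=-h\sum_{k<K}\ell^{K-1-k}(e_k+\xi_k)$. It uses Cauchy–Schwarz for the $e_k$, and orthogonality of the noise across steps and machines.

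Since $2\omega hKL\le1$, the terms in $D$ contribute nothing positive to (11). Therefore

$$W(x^+)\le(1-\rho)^2W(x)+\frac{\rho(1-\rho)}{q}\Big(1+\frac{2\omega}M\Big)\frac{h\sigma^2}{\mu}.$$

Sum this recursion, using $1-(1-\rho)^2\ge2\rho(1-\rho)$, $2q\ge1$ and $2\omega h\le3\beta\eta$. Then (6) gives (5). $\square$

### A.3 PROOF OF PROPOSITION 1

Take $M=100$, $\mu=1$, $L=399$, $B=1$ and $\eta=1/800$. Ten machines have objective $\frac{399}2(v-1)^2$, and ninety have objective $\frac12(v+1)^2$. All hypotheses of [P] hold, since $\eta=\frac1{8\mu MKR}<\frac1{2L}$ and

$$1<\frac1{2(1-e^{-1/400})}<201<\kappa<400 .$$

After one round, $w=39/800$. The private models are $399/800$ in the first group and $-1/800$ in the second. Thus

$$\mathcal E=\frac1{10}\Big(\frac{362}{800}\Big)^2+\frac9{10}\Big(\frac{838}{800}\Big)^2=\frac{645124}{640000}>1 .$$

With $\sigma=0$, all three claimed upper bounds are below $1$. $\square$

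### A.4 PROOF OF PROPOSITION 2

**Part (a).** We build a convex function on which gradient descent makes a quarter turn with almost no loss of norm. This device is familiar from work on gradient flows and products of projections (Baillon, 1978; Kopecká and Müller, 2014).

Fix $n\ge2$ and $0<\varepsilon<\cos^n\delta$, where $\delta=\pi/(2n)$. For $0\le j\le n$, put

$$z_j=(\cos\delta)^j(\sin j\delta,\cos j\delta),\qquad \nu_j=(-\cos j\delta,\sin j\delta).$$

Then $z_{j-1}-z_j$ is a positive multiple of $\nu_j$, and $\langle\nu_i,z_j\rangle\le0$ for $i\le j$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\min\{1,\max\{t,0\}\}$. With $L=\frac1{3(1+c)}$, let

$$g_j(u)=\sum_{i=1}^j\gamma_i\,\psi(\langle\nu_i,u\rangle),\qquad 0<\gamma_i\le\frac{aL}{2n}.$$

We choose the weights inductively so that unit-step gradient descent on $g_j$, started at $z_0$, has an iterate at distance less than $\varepsilon$ from $z_j$. This is trivial for $j=0$.

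Given $g_{j-1}$, continuity lets us choose $\gamma_j$ so small that descent on $g_j$ still has an iterate at distance less than $\varepsilon$ from $z_{j-1}$. The gradient of $g_{j-1}$ vanishes on the segment $[z_{j-1},z_j]$. On that segment, descent on $g_j$ sends $z_j+t\nu_j$ to $z_j+(t-\gamma_j\psi'(t))\nu_j$, so the trajectory from $z_{j-1}$ converges to $z_j$. The descent map is nonexpansive because $0\preceq\nabla^2g_j\preceq I$. The trajectory from $z_0$ therefore comes to distance less than $\varepsilon$ from $z_j$, which completes the induction. Let $R$ be such a time for $j=n$.

Now take $M=d=2$, $K=h=1$ and $\sigma=0$. Put $\Lambda=\operatorname{diag}(\sqrt c,\sqrt a)$ and $J=\operatorname{diag}(1,-1)$. For $0<\mu\le L/2$, define

$$f(x)=g_n(\Lambda^{-1}x)+\frac\mu2|x|^2,\qquad F_1(v)=f(v+\Lambda z_0),\qquad F_2(v)=F_1(Jv).$$

Both assumptions hold with $B^2=|\Lambda z_0|^2=a$, and so do the step-size conditions. By symmetry $x_2=Jx_1$ in every round, so (7) becomes $x_1^+=x_1-\Lambda^2\nabla f(x_1)$. Thus $u=\Lambda^{-1}x_1$ starts at $z_0$ and satisfies

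$$u^+=u-\nabla g_n(u)-\mu\Lambda^2u .$$

For small $\mu$, its $R$-th iterate is within $\varepsilon$ of $z_n=(\cos^n\delta,0)$. Hence $\mathcal E/B^2\ge\frac ca(\cos^n\delta-\varepsilon)^2$. Let $n\to\infty$ and $\varepsilon\to0$.

**Part (b).** Let $\Phi(x)=\frac x4+\frac18\log\cosh x$ and $b=\frac18\log\cosh1$. The function $\Phi$ is convex, with $\Phi(0)=0$ and $\frac18<\Phi'<\frac38$. For $R\ge2$, take

$$M=d=h=\sigma=1,\qquad \beta=0,\qquad K=R,\qquad a=1/R,\qquad B=bR .$$

Define $F_1'(v)=v+B-\Phi(v+B)$. The minimizer is $-B$, and we may take $\mu=\frac58$ and $L=\frac78$. Let the gradient noise be a uniform random sign, so that $y_{k+1}=\Phi(y_k)\pm1$.

Suppose $\mathbb Ex\ge0$. By Jensen's inequality, $\mathbb Ey_k\ge0$ for all $k$. The function $\varphi(t)=\frac12[\Phi(\Phi(t)+1)+\Phi(\Phi(t)-1)]$ is convex and increasing, so

$$\mathbb Ey_K=\mathbb E\varphi(y_{K-2})\ge\varphi(0)=b .$$

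By (7), $\mathbb Ex^+\ge(1-a)\mathbb Ex+ab$. The initial error is $B$, so the final error has mean at least

$$b+(1-1/R)^R(B-b)=b\Big(\frac Re+1-\frac3{2e}+O(1/R)\Big).$$

The square of this quantity is a lower bound for $\mathcal E$, whereas $\Gamma B^2=b^2R^2/e^2+o(1)$. Since $1-\frac3{2e}>0$, we get $\mathcal E-\Gamma B^2=\Omega(R)=\Omega(1/\alpha)$.

**Part (c).** Give every machine the objective $\frac L2(v-B)^2$ and exact gradients. By (7), each round multiplies the error by $1-c\big(1-(1-hL)^K\big)$. The hypotheses say that $c\ge4$ and $chKL\ge3$. Since $c(1-e^{-3/c})$ increases with $c$,

$$c\big(1-(1-hL)^K\big)\ge c(1-e^{-3/c})\ge4(1-e^{-3/4})>2.1 .$$

The multiplier is therefore below $-1.1$. $\square$
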